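# Longest-lived ghosts of bumps in stochastic neural fields: Edge synchronization and a two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long weak additive noise can keep a bump alive beyond its saddle-node bifurcation, in a one-dimensional neural field with a Heaviside firing rate and a smooth, nondegenerate lateral inhibitory kernel. The field starts at the critical bump, and the threshold exceeds its critical value by a small amount $\delta$. Without noise, the ghost of the bump lasts for a time of order $\delta^{-1/2}$. For noise of small amplitude $\epsilon$, we prove that the extinction time is at most of order $(\delta^{1/2}+\epsilon^{2/3})/(\delta+\epsilon^2)$ in probability. The bound is uniform over periodic, translation invariant correlations, subject to a mild bound on the supremum of the noise. On the line, and on rings satisfying a commensurability condition, it is attained by a single Fourier mode whose wavelength is tuned to $\delta$ and $\epsilon$. The longest median lifetime is then of order $\delta^{-2/3}$. The optimal noise vanishes from the usual amplitude equation, and acts by synchronizing the two edges of the bump.

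**Key words.** neural fields, saddle-node bifurcation, extinction time, synchronization by noise, random environment

## 1. Introduction

Neural fields describe cortical activity on large scales by integrodifferential equations [1, 3]. Their stationary bumps are a standard model of spatial working memory, and noise makes these bumps wander [8]. Raising the firing threshold destroys the bump in a saddle-node bifurcation. Just beyond it, activity lingers near the *ghost* of the bump before dying out.

Kilpatrick [7] analyzed this bottleneck by formal perturbation theory. At distance $\delta$ beyond the bifurcation he found a lifetime of order $\delta^{-1/2}$. For noise of amplitude $\epsilon=\delta^{p/2}$ with $p=5/2$, he derived a quadratic amplitude equation in which noise hastens the exit from the bottleneck. He left the stronger scalings $p<5/2$ open, and suggested that they might shift the bifurcation, as happens for Turing patterns [5]. Here we ask how far the lifetime can be extended when both the amplitude and the spatial correlations of the noise are free.

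The model is

$$
du=\big[-u+w*H(u-\theta)\big]dt+\epsilon\,dB(x,t),\tag{1.1}
$$

where $H$ is the Heaviside function with $H(0)=1$. The domain $\Omega$ is the ring $[-x_\infty,x_\infty]$ or the line ($x_\infty=\infty$). The kernel $w$ is even, integrable, and $C^2$ on $\Omega$ with bounded derivatives. It decreases strictly on $[0,x_0]$, is negative on $(x_0,x_\infty)$, and satisfies $w(x_0)=0$ and $w'(x_0)<0$. The cosine and the difference of Gaussians used in [7] are examples.

Let $W(x)=\int_0^xw$. Amari [1] showed that the saddle-node occurs at $\theta_c=W(x_0)$, with critical bump
$$U_c(x)=W(x+a_c)-W(x-a_c),\qquad a_c=x_0/2.$$
As in [7], we take $u(\cdot,0)=U_c$. We put $\theta=\theta_c+\delta$ and define the extinction time
$$T=\inf\{t:\sup\nolimits_xu(x,t)<\theta\}.$$

The noise $B$ is a continuous Wiener process with $\mathbb E\,B(x,t)B(y,t)=C(x-y)t$ and $C(0)=1$. We call it *admissible* if $C$ is periodic (with any period when $\Omega=\mathbb R$) and

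$$
\mathbb E\sup\nolimits_x|B(x,1)|\le\epsilon^{-1/4}.\tag{1.2}
$$

The function $C$ may depend on $\delta$ and $\epsilon$. By Dudley's bound [12], (1.2) allows nowhere differentiable noise on a ring, with correlation length any power of $\epsilon$. The active region may then have infinitely many components.

Our results apply to every continuous adapted solution, so uniqueness is not needed. Weak solutions arise as limit points of the sigmoidal models, because each $u(x,\cdot)$ is a nondegenerate Itô process and spends no time at $\theta$. Set

$$
r=\delta^{1/2}+\epsilon^{2/3},\qquad T_*=\frac{r}{\delta+\epsilon^2}.
$$

**Theorem 1.** *For each $\alpha>0$ there are $K_\alpha,\epsilon_\alpha>0$, depending only on $\alpha$ and $w$, such that*
$$\mathbb P(T>K_\alpha T_*)\le\alpha$$
*for all $0\le\delta\le\epsilon_\alpha$, all $0<\epsilon\le\epsilon_\alpha$, and every admissible noise.*

**Theorem 2.** *Suppose that $\cos(n_0x_0)=-1$ for some $n_0>0$ such that $\cos(n_0x)$ is a function on $\Omega$. For each $\alpha>0$ there are $c_\alpha,\epsilon_\alpha>0$ with the following property. If $0\le\delta\le\epsilon_\alpha$ and $0<\epsilon\le\epsilon_\alpha$, there is an odd multiple $n$ of $n_0$, of order $1/r$, for which the admissible noise with $C(x)=\cos(nx)$ gives*
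$$\mathbb P(T<c_\alpha T_*)\le\alpha .$$

The hypothesis of Theorem 2 always holds on the line. It also holds for $w=\cos x$ on $[-\pi,\pi]$, with $n_0=2$. Under this hypothesis, the theorems give the largest median lifetime over admissible noise for every scaling $\epsilon=\delta^{p/2}$:

| Noise scaling | Order of the largest median lifetime |
|---|---|
| $p\ge3/2$ | $\delta^{-1/2}$ |
| $1\le p\le3/2$ | $\delta^{p/3-1}$ |
| $0<p\le1$ | $\delta^{-2p/3}$ |

Thus the exponent $1/2$ can be improved exactly when $3/4<p<3/2$. Since $T_*\le2\delta^{-2/3}$, the best exponent is $2/3$. It is attained at amplitude $\delta^{1/2}$ and wavelength of order $\delta^{1/3}$.

## 2. Edge dynamics near the saddle-node

We begin with pathwise estimates. Interface equations such as those of [10] follow single threshold crossings, so for rough noise we work with averaged edges.

Unless stated otherwise, $K$, $c$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $w$. The parameters $\delta,\epsilon$ are small, and $o(1)$ is uniform over admissible noise. Rescaling $x$, we assume $w(0)=1$.

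### 2.1. Mean edges and their spread

Put $\sigma=\epsilon/\sqrt2$ and $f=H(u-\theta)$. Then

$$
u=w*\rho+\sigma Z,\qquad \partial_t\rho=-\rho+f,\qquad dZ=-Z\,dt+\sqrt2\,dB,
$$

with $\rho(\cdot,0)=1_{[-a_c,a_c]}$ and $Z(\cdot,0)=0$.

Integration by parts bounds $\|Z(t)\|_\infty$ by a constant times $\max_{j\le t}\sup_{t'\le1}\|B(j+t')-B(j)\|_\infty$. By (1.2), Lévy's inequality and Gaussian concentration [12], each of these suprema exceeds $2\epsilon^{-1/4}$ with probability at most $2\exp(-\epsilon^{-1/2}/2)$. Hence, with probability $1-o(1)$,

$$
\sigma\|Z(t)\|_\infty<\bar\epsilon:=\epsilon^{0.7}\qquad\text{for all }t\le\epsilon^{-2}.\tag{2.1}
$$

With integrals taken over $0<x<x_\infty$, define

$$
a_\pm=\int\rho(\pm x)\,dx,\qquad \phi_\pm(x)=\rho(\pm x)-1_{x<a_\pm},\qquad s_\pm=\int(x-a_\pm)\phi_\pm\,dx .
$$

The mean edges are $a_+$ and $-a_-$, and $s_\pm$ are their *spreads*. Since $0\le\rho\le1$, the function $\phi_\pm$ has the sign of $x-a_\pm$. It also has integral zero. Differentiation gives

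$$
\dot a_\pm=\int\big[f(\pm x)-1_{x<a_\pm}\big]dx,\qquad
\dot s_\pm+s_\pm=m_\pm:=\int|x-a_\pm|\,\big|f(\pm x)-1_{x<a_\pm}\big|\,dx\ge\tfrac12\dot a_\pm^2.\tag{2.2}
$$

Let $L=a_++a_--x_0$ be the excess width, and put $\mu=\bar\epsilon+\delta+L^2$. For a small fixed $\eta>0$, let $\tau_0$ be the first time that $\max_\pm|a_\pm-a_c|=\eta$, or $\sigma\|Z\|_\infty=\bar\epsilon$, or $t=\epsilon^{-2}$.

**Lemma 3.** *The following hold for $t\le\tau_0$, with constants independent of $\eta$.*

*(a) The function $f$ equals the indicator of $[-a_-,a_+]$ except within distance $K_1\mu$ of its endpoints. Moreover $|\dot a_\pm|\lesssim\mu$, $s_\pm\lesssim\mu^2$ and $|\dot\mu|\le\mu/8$.*

*(b) Write $w*\rho(\pm(a_\pm+y))=\theta-y-E_\pm(y)$. There is $c_0\in(0,1]$ such that, for $|y|\le K_1\mu$,*

$$
h_\pm-K\bar\epsilon^3\le E_\pm(y)\lesssim\delta+L^2+y^2+s_\mp+\bar\epsilon^3,\qquad
h_\pm:=c_0\big(\delta+s_\mp+L^21_{|L|\ge r}\big).\tag{2.3}
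$$

*Proof.* Let $s=s_++s_-$ and $U(x)=W(x+a_-)-W(x-a_+)$. Since $\int\phi_\pm=0$, we have $\|w*\rho-U\|_{C^1}\lesssim s$.

The function $U_c-\theta_c$ is positive between $\pm a_c$ and negative outside. It has slopes $\mp1$ at $\pm a_c$, and is bounded away from zero away from these points. The function $U$ is $C^1$-close to $U_c$, and at both mean edges it equals $W(x_0+L)=\theta_c-O(L^2)$. So the first assertion holds, with some $K_1\ge4$, as long as $s\le\mu$.

During that time (2.2) gives $|\dot a_\pm|\le K_1\mu$ and $m_\pm\le K_1^2\mu^2$. Therefore $|\dot\mu|\le8\eta K_1\mu\le\mu/8$ for small $\eta$, and $\mu(t-t')\le e^{t'/8}\mu(t)$. Integrating (2.2) gives $s\lesssim\mu^2$. Thus $s\le\mu$ persists by continuity, which proves (a).

The same bounds show that $f(\pm x,t-t')=1_{x<a_\pm(t)}$ unless $|x-a_\pm(t)|\lesssim\mu(t)e^{t'/8}$. For negative times we interpret $f$ as $\rho(\cdot,0)$. Averaging against $e^{-t'}dt'$ gives $\int(x-a_\pm)^2|\phi_\pm|\,dx\lesssim\mu^3$. Taylor expansion of $w$ now yields

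$$
w*\rho(\pm(a_\pm+y))=W(x_0+L+y)-W(y)-w'(y)s_\pm+w'(x_0+L+y)s_\mp+O(\mu^3).
$$

Because $w'(0)=0$, both $W(y)-y$ and $w'(y)s_\pm$ are $O(\mu^3)$. Hence, up to an error $O(\mu^3)$, $E_\pm(y)$ is comparable to $\delta+(L+y)^2+s_\mp$.

If $|L|\ge r$, then $|y|\le|L|/2$, and $(L+y)^2$ absorbs the term $L^6$ in $\mu^3$. If $|L|<r$, then $\mu\le3(\bar\epsilon+\delta)$. In both cases (2.3) follows. ∎

Inserting (2.3) in (2.2) gives our basic inequality,

$$
\dot a_\pm\le\int_{\mathbb R}\Big[H\big(\sigma Z(\pm(a_\pm+y),t)-y-h_\pm+K\bar\epsilon^3\big)-1_{y<0}\Big]dy\le2\bar\epsilon-h_\pm .\tag{2.4}
$$

The integral extends to $\mathbb R$ because the integrand vanishes for $|y|>K_1\mu$. Notice that the spread of each edge raises the effective threshold at the opposite edge.

### 2.2. Collapse outside the bottleneck

Suppose $\delta+L^2\ge\epsilon^{2/3}$. If $|L|<r$, this forces $\delta+L^2\le4\delta$. So in all cases $h_\pm\gtrsim\delta+L^2\gg\bar\epsilon$. Lemma 3(a) and (2.4) give

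$$
-\dot a_\pm\asymp\delta+L^2\qquad\text{whenever }\delta+L^2\ge\epsilon^{2/3},\ t\le\tau_0.\tag{2.5}
$$

**Lemma 4.** *Suppose (2.1) holds and $L(t_1)\le-\eta/2$ for some $t_1\le\min(\tau_0,\epsilon^{-2}/2)$. Then $T\le t_1+K\eta^{-2}$.*

*Proof.* Let $\Gamma=\theta_c-W(x_0-\eta/4)\asymp\eta^2$. Say that an interval $J$ *carries* $\rho$ if $|J|\le x_0-\eta/4$ and $\int_{\Omega\setminus J}\rho\le\Gamma/4$. At time $t_1$ the interval $[-a_--\eta/8,a_++\eta/8]$ carries $\rho$, because the mass outside it is at most $8s/\eta\lesssim\eta^3$.

Suppose $J$ carries $\rho$, and let $J'$ be $J$ shortened by $\Gamma/4$ at each end. The positive part $w^+$ is at most $1$ and decreases with distance. So $\int_Jw^+(x-y)\,dy$ is at most $W(|J|)$ for $x\notin J$, and at most $W(|J|)+\Gamma/4$ for $x\notin J'$. Off $J'$ we therefore have
$$u\le\theta_c-\tfrac34\Gamma+\int_{\Omega\setminus J}\rho+\bar\epsilon .$$
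By continuity, $u$ stays below $\theta$ off $J'$, and $\rho$ decays there as $e^{-t}$. After time $\ln3$, the interval $J'$ carries $\rho$. After $O(1/\Gamma)$ repetitions $J'$ is empty. ∎

We now fix $\eta$. If $\delta\ge\epsilon^{2/3}$, then (2.5) applies from time zero. On the event (2.1), it gives $\tau_0\asymp\delta^{-1/2}\asymp T_*$, and Lemma 4 gives $T\asymp T_*$. This proves both theorems in that case.

*From now on $\delta<\epsilon^{2/3}$.* Then $\epsilon^{-1/3}\lesssim T_*\lesssim\epsilon^{-4/3}$ and $1/r\le T_*$. By (2.5), $L\le\epsilon^{1/3}$ up to time $\tau_0$.

## 3. Bump extinction under general noise correlations

By (2.4), each edge lies behind a tracer that moves in a random velocity field with a small inward bias. The bias can be as small as $\epsilon^2$, while the velocity has size $\epsilon$. We must show that no choice of $C$ lets the field trap the tracer and cancel the bias. We use the environment seen from the particle and its corrector [9], with estimates that do not depend on $C$.

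### 3.1. A tracer for a single edge

Let $t_0=\lceil3\ln(1/\epsilon)\rceil$. By the Itô–Nisio theorem [12], the spatial Fourier series of $Z$ converges almost surely, uniformly in $x$ and $t\le\epsilon^{-2}$. Truncate it far out, give its coefficients independent stationary initial values, and normalize the variance to one.

This produces a stationary Ornstein–Uhlenbeck process $\zeta_t$ in a finite-dimensional space, with generator $\mathcal L=\Delta-\zeta\cdot\nabla$ and standard Gaussian law $\gamma$. In units of length $\sigma$, the associated field is

$$
z_\zeta(y)=\sum_kc_k\big(\zeta_k\cos\omega_ky+\zeta_k'\sin\omega_ky\big),\qquad\sum_kc_k^2=1 .
$$

The added initial field has expected supremum at most $2\epsilon^{-1/4}$ and decays as $e^{-t}$. So, for a sufficiently large truncation and ball $\mathcal B$, with probability $1-o(1)$,

$$
\|Z(\sigma\,\cdot,t)-z_{\zeta_t}\|_\infty<\epsilon^2\quad\text{and}\quad\zeta_t\in\mathcal B\qquad(t_0\le t\le\epsilon^{-2}).\tag{3.1}
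$$

No constant below depends on the truncation or on $\mathcal B$.

Let $R_x$ be the rotation for which $z_{R_x\zeta}=z_\zeta(x+\cdot)$, and put $D\psi(\zeta)=\partial_x\psi(R_x\zeta)|_{x=0}$. The operator $D$ is antisymmetric in $L^2(\gamma)$ and commutes with $\mathcal L$. We write $\langle\cdot\rangle$ for integration against $\gamma$, $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, and $\mathcal D(\psi)=\langle|\nabla\psi|^2\rangle$. The Gaussian Poincaré and logarithmic Sobolev inequalities [4] state that

$$
\operatorname{Var}\psi\le\mathcal D(\psi),\qquad \operatorname{Ent}(\psi^2):=\big\langle\psi^2\ln(\psi^2/\langle\psi^2\rangle)\big\rangle\le2\mathcal D(\psi).
$$

Choose a smooth nondecreasing $\Theta$ with $\Theta(-x)=1-\Theta(x)$ and $\Theta=1$ on $[\epsilon^2,\infty)$. Choose a smooth, radial, compactly supported cutoff $0\le\omega\le1$ equal to one on $\mathcal B$. The tracer velocity is

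$$
V(\zeta)=\omega(\zeta)\int_{\mathbb R}\big[\Theta(z_\zeta(y)-y)-1_{y<0}\big]dy .
$$

Each $z_\zeta(y)$ is a standard Gaussian, so Minkowski's inequality gives $\|V\|_{12}\lesssim1$. A change of variables gives

$$
DV=\omega(\ell-1),\qquad\ell=\int\Theta'(z_\zeta(y)-y)\,dy\ge0,\qquad\text{so}\quad-1\le DV\le\ell.\tag{3.2}
$$

Suppose $\dot X=V(R_X\zeta_t)+F$ with $F$ constant. Then the environment $\xi_t=R_X\zeta_t$ is a diffusion with generator $\mathcal L+(V+F)D$. Denote its semigroup by $P_t$.

**Lemma 5.** *For $q>1$, both $P_t$ and its adjoint with respect to $\gamma$ map $L^q$ into $L^{q(t)}$ with norm at most $e^t$, where $q(t)=1+e^{2t}(q-1)$.*

*Proof.* We follow Gross [4]. Let $\psi=P_t\psi_0$, where $\psi_0$ is smooth, positive, and constant outside a compact set. Writing $q$ for $q(t)$,

$$
\langle\psi^q\rangle\frac{d}{dt}\ln\|\psi\|_{q}=\frac{2(q-1)}{q^2}\Big[\operatorname{Ent}(\psi^q)-2\mathcal D(\psi^{q/2})\Big]-\frac1q\langle\psi^qDV\rangle\le\langle\psi^q\rangle .
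$$

Integrating proves the bound for $P_t$. The bound for the adjoint follows by duality. ∎

The next lemma constructs a coordinate $X+\chi(\xi)$ in which the unbiased tracer is a martingale. Its slope $g$ measures the response to a bias.

**Lemma 6.** *There is a smooth bounded $\chi$ with $(\mathcal L+VD)\chi=-V$ such that $g=1+D\chi$ is positive and bounded. For absolute constants $b,K>0$,*
$$\|\chi\|_{12}+\|g\|_{1.002}+\langle g^{-2b}\rangle\le K .$$

*Proof. Construction.* Reversing the signs of the cosine coefficients sends $z(y)$ to $-z(-y)$. This reflection changes the signs of both $V$ and $D$, so it commutes with $\mathcal L+VD$.

Functions that are odd under the reflection have mean zero. For such functions, (3.2) and the Poincaré inequality give
$$\mathcal D(\psi)-\langle\psi VD\psi\rangle=\mathcal D(\psi)+\tfrac12\langle\psi^2DV\rangle\ge\tfrac12\mathcal D(\psi).$$
The Lax–Milgram theorem yields an odd solution $\chi\in H^1(\gamma)$ with $\|\chi\|_2\le2\|V\|_2$. It is smooth by elliptic regularity.

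Since $\mathcal L\chi=-Vg$ is smooth with compact support, $D\chi=-\mathcal L^{-1}D(Vg)$ also lies in $H^1(\gamma)$, and

$$
\mathcal Lg+D(Vg)=0,\qquad\langle g\rangle=1.\tag{3.3}
$$

Thus $g\gamma$ is an invariant signed measure of mass one for the nondegenerate diffusion generated by $\mathcal L-VD$. It must be the unique invariant law, so $g>0$.

Outside a ball, $\chi$ and $g$ are $\mathcal L$-harmonic. The weak maximum principle in $H^1(\gamma)$ shows that $\chi$, $g$ and $1/g$ are bounded. With $F=0$ we have $\chi=P_t\chi+\int_0^tP_{t'}V\,dt'$. Taking $e^{2t}=11$ in Lemma 5 gives $\|\chi\|_{12}\lesssim1$.

Multiplying (3.3) by $g^{q-1}$, for $q\ne0,1$, and integrating by parts gives

$$
\mathcal D(g^{q/2})=\tfrac q4\langle g^qDV\rangle.\tag{3.4}
$$

*A form bound.* To use (3.4) with some $q>1$, we need the following inequality with a constant strictly below $4$:

$$
\langle\psi^2\ell\rangle\le3.99\,\mathcal D(\psi)+K\langle\psi^2\rangle\qquad\text{for smooth bounded }\psi\in H^1(\gamma).\tag{3.5}
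$$

Normalize $\langle\psi^2\rangle=1$ and write $\mathcal D=\mathcal D(\psi)$. Put
$$t_y=\operatorname{sgn}(y)z_\zeta(y)-|y|,\qquad Q=\int|y|\,1_{|t_y|\le2}\,dy .$$
The range $|y|\le x$ contributes at most $x^2$ to $Q$. By Markov's inequality,
$$\gamma(Q>x^2+1)\le\int_{|y|>x}|y|\,\gamma(t_y\ge-2)\,dy\lesssim e^{-0.495x^2}.$$
Hence $\langle e^{0.49Q}\rangle\lesssim1$. The entropy inequality $0.49\langle\psi^2Q\rangle\le\operatorname{Ent}(\psi^2)+\ln\langle e^{0.49Q}\rangle$ gives
$$\bar Q:=\langle\psi^2Q\rangle\le4.1\,\mathcal D+K.$$

Let $\Theta_+$ and $\Theta_-$ be $\Theta$ and $1-\Theta$ multiplied by $\min\{1,(2-|t|)_+\}$. Then $\Theta'\le\pm\Theta_\pm'+1_{[-2,2]}$ for either sign. Define
$$Q_\pm=\Big\langle\psi^2\int|y|\,\Theta_\pm(t_y)\,dy\Big\rangle,\qquad\text{so that}\quad Q_++Q_-\le\bar Q.$$
Gaussian integration by parts in the unit direction $\nabla t_y$ gives

$$
\pm\langle\psi^2\Theta_\pm'(t_y)\rangle\le\big\langle\Theta_\pm(t_y)\big[(\pm|y|+2)\psi^2+2|\psi||\nabla\psi|\big]\big\rangle .
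$$

Since $\Theta'$ is even, $\ell=\int\Theta'(t_y)\,dy$. Also, every function $0\le\varphi\le1$ satisfies $(\int\varphi)^2\le4\int|y|\varphi$. Integrating in $y$ and applying Cauchy–Schwarz, we obtain, for either sign,

$$
\langle\psi^2\ell\rangle\le\pm Q_\pm+4\sqrt{\mathcal DQ_\pm}+6\sqrt{\bar Q}.
$$

If $Q_+\le0.6\mathcal D$, use the upper sign. The first two terms then sum to at most $3.7\mathcal D$.

Otherwise $Q_-\le3.5\mathcal D+K$, and we use the lower sign. The function $x\mapsto4\sqrt{\mathcal Dx}-x$ increases on $[0,4\mathcal D]$. So the first two terms sum to at most $(4\sqrt{3.5}-3.5)\mathcal D+K\sqrt{\mathcal D}$. Since $4\sqrt{3.5}-3.5<3.984$, this proves (3.5).

*Moments of $g$.* Take $q=1.002$, so that $4/q>3.99$. Then (3.2), (3.4) and (3.5) give $\operatorname{Ent}(g^q)\le2\mathcal D(g^{q/2})\lesssim\langle g^q\rangle$. Jensen's inequality and $\langle g\rangle=1$ give
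$$\ln\langle g^q\rangle\le(q-1)\operatorname{Ent}(g^q)/\langle g^q\rangle\lesssim1 .$$
By Hölder's inequality, $\gamma(g\ge\frac12)\ge c_1$ for an absolute $c_1>0$.

Finally take $b=c_1/9$ and $\psi=g^{-2b}$. By (3.2) and (3.4), $\operatorname{Var}\psi\le\mathcal D(\psi)\le b\langle\psi^2\rangle$, so $\operatorname{Var}\psi\le2b\langle\psi\rangle^2$. Chebyshev's inequality gives $\gamma(\psi\le\langle\psi\rangle/2)\le8b<c_1$. Hence $g\ge\frac12$ and $\psi>\langle\psi\rangle/2$ hold at some common point, and $\langle\psi\rangle\le4$. ∎

### 3.2. Comparison of edges with tracers

Let $\tau\le\tau_0$ be obtained by stopping also when (3.1) fails, when $L=-\epsilon^{1/3}$, or when $\max_\pm a_\pm=a_c+\eta/4$. Up to time $\tau$ we have $|L|\le\epsilon^{1/3}$, and therefore

$$
\mu\le3\epsilon^{2/3},\qquad|\dot a_\pm|\lesssim\epsilon^{2/3}\le r,\qquad|a_\pm-a_c|\le\eta/3.\tag{3.6}
$$

Put $n_*=\epsilon^{-0.1}T_*\le\epsilon^{-3/2}$, and let $(\mathcal F_t)$ be the filtration.

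**Proposition 7.** *Let $\varsigma\in[t_0,\epsilon^{-2}]$ be an integer-valued stopping time. Let $0\le\kappa\le1$, and let $d=0$ or $r\le d\le\epsilon^{1/3}$. For each sign there are an $(\mathcal F_{\varsigma+n})$-martingale $(M_n)_{n\le n_*}$, adapted variables $G_j>0$, and a variable $N\ge\max_n|M_n-M_{n-1}|$, such that*

$$
\mathbb EM_n^2\lesssim\epsilon^2(n-t_0)_+,\qquad\mathbb EG_j^{-b}\lesssim1,\qquad\mathbb EN\lesssim r,
$$

*and the following holds. If $n\le n_*$, $\varsigma+n\le\tau$, and $|L|\ge d$ on $[\varsigma,\varsigma+n]$, then*

$$
a_\pm(\varsigma+n)\le a_\pm(\varsigma)+M_n+N-S_n,\qquad S_n=\sum_{t_0<j\le n}(\delta+d^2+\kappa\epsilon^2I_j)G_j.\tag{3.7}
$$

*Here $I_j$ is the indicator of $\{\varsigma+j\le\tau_0,\ s_\mp(\varsigma+j)\ge\kappa\epsilon^2\}$.*

*Proof.* We treat $a_+$, since reflection in $x$ handles $a_-$. Time is measured from $\varsigma$. For $n\le t_0$, (3.7) follows with $M_n=0$ from (2.4), because $2t_0\bar\epsilon\le r$.

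*Replacing the bias by kicks.* Define

$$
k_j=\frac{c_0}{2\sigma}(\delta+d^2+\kappa\epsilon^2I_j),\qquad k(t)=\sum_{1\le j\le t}k_je^{-(t-j)}.
$$

By (2.2), $e^ts_-$ is nondecreasing. Since $\sum_{i\ge0}e^{-i}<2$, we have $\sigma k\le h_+$ under the hypotheses of (3.7). Also $\sigma k\lesssim r$.

Take $F=K\epsilon^{1.1}$, large enough to cover the term $K\bar\epsilon^3/\sigma$ from (2.4), the error in (3.1), and the smoothing of $H$. Put $Y=a_+/\sigma+F-k$. After a change of variables, (2.4) gives
$$\dot a_+/\sigma\le Y+V(R_Y\zeta_t)-a_+/\sigma .$$
Between integer times $\dot k=-k$, so $\dot Y\le V(R_Y\zeta_t)+F$. At time $j$, $Y$ jumps by $-k_j$.

Let $X$ have the same jumps and solve $\dot X=V(R_X\zeta_t)+F$ between them, for all times. Start it at $\lceil a_+/\sigma\rceil+1$, with $a_+$ stopped at $\tau_0$. Scalar comparison gives $Y\le X$ under the hypotheses of (3.7).

*The law of the environment.* Let $\varrho_t$ be the density of $\xi_t=R_X\zeta_t$ with respect to $\gamma$. The pair $(\varsigma,X(0))$ takes at most $\epsilon^{-4}$ values. For each fixed value, the rotated noise has law $\gamma$. Hence $\varrho_0\le\epsilon^{-4}$.

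Each kick takes one of two deterministic values. However that value is selected, the law after the kick is bounded by the sum of two rotations of the law before it. Let $q=501$ and $q_1=1+500e^2$. Lemma 5, followed by interpolation with $\|\varrho_j\|_1=1$, gives

$$
\|\varrho_{j+1}\|_{q_1}\le2e\|\varrho_j\|_q\le2e\|\varrho_j\|_{q_1}^{\vartheta},\qquad\vartheta=\frac{1-1/q}{1-1/q_1}<1 .
$$

So $\ln\|\varrho_j\|_{q_1}\le K+4\vartheta^j\ln(1/\epsilon)$. By the choice of $t_0$ and Lemma 5,

$$
\|\varrho_t\|_{501}\lesssim1\qquad(t\ge t_0),\tag{3.8}
$$

and the same bound holds just before each later kick. The exponent $501$ is conjugate to $1.002$.

*The martingale.* Let $\Phi=X+\chi(\xi)$. Between kicks, Itô's formula gives $\Phi$ the drift $Fg(\xi)$. For $j\ge t_0$ put $\Delta_j=\Phi((j+1)^-)-\Phi(j)$. By (3.8) and Lemma 6,
$$\mathbb E\Delta_j^6+\mathbb E\chi(\xi_j)^6\lesssim1,$$
and $\mathbb E[\Delta_j\mid\mathcal F_j]$ is nonnegative with mean $O(F)$. Define
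$$M_n=\sigma\sum_{t_0\le j<n}\big(\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_j]\big).$$

The kick at time $j$ lowers $\sigma\Phi$ by exactly the $j$th term of $S_n$, where

$$
G_j=\frac{c_0}2\int_0^1g(R_{-xk_j}\xi_{j^-})\,dx .
$$

To bound $\mathbb EG_j^{-b}$, apply Jensen's inequality to this integral and sum over the two values of $k_j$. Then use (3.8), Cauchy–Schwarz and $\langle g^{-2b}\rangle\lesssim1$.

It remains to collect the errors. Under the hypotheses of (3.7), the rounding, the term $\sigma k$, and the growth of $\sigma X$ during $[0,t_0]$ contribute $O(r+t_0\bar\epsilon)=O(r)$. The conditional means contribute a nonnegative sum with expectation $O(\sigma Fn_*)=O(r)$. By the sixth moment bounds, the maxima of $\sigma|\chi(\xi_j)|$ and $|M_j-M_{j-1}|$ over $t_0\le j\le n_*$ have expectation $O(\sigma n_*^{1/6})=O(r)$. Let $N$ be a constant multiple of the sum of these quantities. ∎

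### 3.3. Noise-induced spread of the edges

When $\delta<\epsilon^2$, the kicks in (3.7) must come from the spread. We show that every admissible noise produces a spread of order $\epsilon^2$ with positive probability.

**Lemma 8.** *For each $\alpha>0$ there is $\kappa\in(0,1)$ such that the following holds for small $\epsilon$. Let $j\le2n_*$ be an integer. Let $\mathcal A\in\mathcal F_j$ have probability at least $2\alpha$, and suppose that $j<\tau$ and $\delta+L(j)^2\le\epsilon$ on $\mathcal A$. Then, for each sign,*
$$\mathbb P\big(\mathcal A,\ j+1\le\tau_0,\ s_\pm(j+1)\ge\kappa\epsilon^2\big)\ge\kappa\alpha .$$

*Proof.* Take the right edge and drop the subscript. By (3.6) and Lemma 3(a), $j+1\le\tau_0$ on $\mathcal A$ unless (2.1) fails. If $s(j)>\epsilon^2$, then $s(j+1)\ge\epsilon^2/e$.

Suppose instead that $s(j)\le\epsilon^2$. For $1\le i\le j$, (2.2) and Cauchy–Schwarz give $|a(j)-a(j-i)|^2\le2e^i\epsilon^2$. So the interval $J=a(j)+[2\epsilon,3\epsilon]$ lies within distance $5\epsilon e^{i/2}$ of $a(j-i)$.

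Write $Z(\cdot,j)=\sum_{i=1}^je^{1-i}Z^{(i)}$, where $Z^{(i)}$ is generated by the noise on $[j-i,j-i+1]$. This field is independent of $a(j-i)$ and has pointwise variance at most one. Apply Cauchy–Schwarz on $J$ and then enlarge the interval. This gives

$$
\mathbb E\Big[1_{\mathcal A}1_{s(j)\le\epsilon^2}\,\frac1\epsilon\int_J|Z(x,j)|\,dx\Big]\le\sum_ie^{1-i}\big(10e^{i/2}\big)^{1/2}\lesssim1 .
$$

So, outside an event of probability $\alpha/2$, we have $|Z(x,j)|\le K/\alpha$ on at least half of $J$.

Fix a large constant $K_2$. At each such $x$, the scalar Ornstein–Uhlenbeck process $Z(x,\cdot)$ stays above $K_2$ throughout $[j+\frac12,j+1]$ with conditional probability at least $4\pi_0$, where $\pi_0=\pi_0(\alpha)>0$. By Fubini's theorem, the expected fraction of $J$ on which this happens is at least $2\pi_0$. Hence the fraction is at least $\pi_0$ with conditional probability at least $\pi_0$.

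On that event there are two cases.

- If $a$ moves by $\epsilon$ during $[j,j+1]$, then $\int_j^{j+1}m\,dt\ge\epsilon^2/2$ by (2.2).
- Otherwise the points of $J$ have the form $a(t)+y$ with $\epsilon\le y\le4\epsilon$. There $y+E_+(y)\lesssim\epsilon$ by Lemma 3. For large $K_2$, the points where $Z\ge K_2$ are active. So $m\ge\pi_0\epsilon^2$ on $[j+\frac12,j+1]$.

In both cases $s(j+1)\ge\pi_0\epsilon^2/(2e)$. The total probability is at least $\frac32\alpha\pi_0-o(1)$, so $\kappa=\pi_0/(2e)$ suffices. ∎

### 3.4. Passage through the bottleneck

*Proof of Theorem 1.* Fix $\alpha$ and take $\kappa$ from Lemma 8. Let $\Lambda=\Lambda(\alpha)$ be the large constant determined in Step 3. We bound the failure probability by $5\alpha$, which suffices.

*Step 1: the bump does not wander.* Apply Proposition 7 with $\varsigma=t_0$ and $d=0$. By (2.4), $a_\pm\le a_c+r$ on $[0,t_0]$. Since $\epsilon^2n_*\to0$, Doob's inequality and (3.6) show that $a_\pm\le a_c+\eta/8$ up to time $\tau\wedge n_*$, with probability $1-o(1)$. Together with (2.1) and (3.1), this gives

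$$
\mathbb P\big(\tau\le n_*,\ L(\tau)\ne-\epsilon^{1/3}\big)=o(1).\tag{3.9}
$$

*Step 2: the excess width reaches $-\Lambda r$.* Add the two inequalities (3.7), discard the sum $S_n$ of the left edge, and absorb $2r$ into $N$. With $M$ and $N$ now denoting sums over both edges,

$$
L(t_0+n)\le M_n+N-S_n\qquad(n\le n_*,\ t_0+n\le\tau).
$$

Let $\nu$ be the first $n$ with $t_0+n\ge\tau$ or $L(t_0+n)\le-\Lambda r$. Then $M_{n\wedge\nu}\ge-\Lambda r-2N$. This martingale has mean zero, so $\mathbb E|M_{n\wedge\nu}|\lesssim\Lambda r$.

By the inequalities of Doob and Markov, there is $A=A(\alpha)$ such that, with probability at least $1-\alpha$, both $L(t_0+j)\le Ar$ and $S_j\le Ar$ for all $j<\nu$ with $j\le n_*$.

Suppose that $\mathbb P(\nu>n)\ge3\alpha$ for some $n\le n_*$. Then, for $t_0\le j<n$, the event
$$\mathcal A_j=\{j<\nu,\ L(t_0+j)\le Ar,\ S_j\le Ar\}\in\mathcal F_{t_0+j}$$
has probability at least $2\alpha$. We claim that, with probability at least $\kappa\alpha$, the event $\mathcal A_j$ occurs and
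$$\delta+\kappa\epsilon^2I_{j+1}\ge\tfrac12\kappa(\delta+\epsilon^2).$$
This is immediate if $\delta\ge\epsilon^2$. Otherwise $r\le2\epsilon^{2/3}$, so $\delta+L(t_0+j)^2\le\epsilon$ on $\mathcal A_j$, and Lemma 8 applies.

Choose $g_0=g_0(\alpha)>0$ so that $\mathbb P(G_{j+1}<g_0)\le\kappa\alpha/2$. For each $t_0\le j<n$, with probability at least $\kappa\alpha/2$,
$$S_j\le Ar\qquad\text{and}\qquad S_{j+1}-S_j\ge\tfrac12\kappa g_0(\delta+\epsilon^2).$$
Since $S$ is nondecreasing, this can hold for at most $1+2AT_*/(\kappa g_0)$ values of $j$. Taking expectations gives $n\le K'T_*$ for some $K'=K'(\alpha)$. Thus $\bar n=\lfloor K'T_*\rfloor+1$, which is at most $n_*$ for small $\epsilon$, satisfies $\mathbb P(\nu>\bar n)<3\alpha$.

*Step 3: the width keeps decreasing.* Put $\lambda_i=2^i\Lambda$ and $\varsigma_0=t_0+(\nu\wedge\bar n)$. For each $i\ge0$ with $\lambda_ir\le\epsilon^{1/3}$, define
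$$n_i=t_0+\lceil\lambda_i^{-1/2}/r\rceil,\qquad\varsigma_{i+1}=\varsigma_i+n_i .$$
Apply Proposition 7 at $\varsigma_i$ with $d=\lambda_ir/2$ and $\kappa=0$, and combine the two edges as in Step 2. Then $S_{n_i}\ge\frac14\lambda_i^{3/2}r\,\bar G$, where $\bar G$ is an average of the $G_j$. By Jensen's inequality, $\mathbb E\bar G^{-b}\lesssim1$. Using also $\epsilon^2\le r^3$, we get

$$
\mathbb P(S_{n_i}<2\lambda_ir)\lesssim\lambda_i^{-b/2},\qquad
\mathbb P\Big(\max_{n\le n_i}|M_n|>\frac{\lambda_ir}8\Big)\lesssim\lambda_i^{-5/2},\qquad
\mathbb P\Big(N>\frac{\lambda_ir}8\Big)\lesssim\lambda_i^{-1}.
$$

Choose $\Lambda\ge2$ so that these probabilities sum over $i$ to at most $\alpha$, and so that (3.6) gives $|\dot L|\le\Lambda r/4$.

Suppose that none of these events occurs, that $\varsigma_i<\tau$, and that $L(\varsigma_i)\le-\lambda_ir$. If $L\le-\frac34\lambda_ir$ at an integer time, then $L\le-d$ during the next unit interval, up to $\tau$. So (3.7) continues to apply, and it gives the same bound at the next integer time. By induction, either $\tau\le\varsigma_{i+1}$ or $L(\varsigma_{i+1})\le-\lambda_{i+1}r$.

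Since $L>-\epsilon^{1/3}$ before $\tau$, the time $\tau$ is reached within $O(\ln(1/\epsilon))$ stages. Their total duration is $O(1/r+\ln^2(1/\epsilon))=O(T_*)$.

*Step 4: extinction.* By Steps 1–3, with probability at least $1-4\alpha-o(1)$ we have (2.1), $\tau\le K''(\alpha)T_*$, and $L(\tau)=-\epsilon^{1/3}$. By (2.5), both edges then recede. One of them reaches $a_c-\eta$ within a further time $O(\epsilon^{-1/3})=O(T_*)$. At that time $L\le-3\eta/4$, and Lemma 4 applies. ∎

## 4. Slow extinction by edge synchronization

We now construct noise that attains the bound. If $C(x)=\cos(nx)$ and $\cos(nx_0)=-1$, then $Z(x+x_0)=-Z(x)$. At the critical width, such noise moves both edges in the same direction.

The following heuristic explains the scaling. The excess width is subject to multiplicative noise of size $n\epsilon L$, which draws it toward zero at rate $(n\epsilon)^2$. This overcomes the drift $-L^2$ throughout $|L|\lesssim1/n$ once $n^3\epsilon^2$ is large. Escape is then driven by the remaining drift $\delta+\epsilon^2$, and takes a time of order $1/[n(\delta+\epsilon^2)]$. The proof uses a perturbed test function to make this precise.

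*Proof of Theorem 2.* Let $K_0>4$ be a constant to be fixed, and take an odd multiple $n$ of $n_0$ in $[K_0/r,3K_0/r]$. Put $\beta=n\sigma$, $l=nL/2$ and $A=1+\|Z\|_\infty$. Since $Z$ has a single Fourier mode, the noise is admissible and $\mathbb EA^6\lesssim1$.

We work before time $\tau$ and while $|l|\le1$. There $\beta A\lesssim K_0\epsilon^{1/30}=o(1)$. Once $\delta$ and $\epsilon$ are small in terms of $K_0$, the constants through (4.4) do not depend on $K_0$.

*Edge equations.* Within distance $K_1\mu$ of the two edges, $\partial_x(w*\rho)=\mp1+o(1)$ and $\sigma|\partial_xZ|\le\beta A$. So the active set is an interval $[-a_--y_-,a_++y_+]$, with

$$
\dot a_\pm=y_\pm=\sigma Z(\pm(a_\pm+y_\pm))-E_\pm(y_\pm),\qquad m_\pm=y_\pm^2/2.\tag{4.1}
$$

Let $\mathcal R=n(|E_+(y_+)|+|E_-(y_-)|)$. By Lemma 3, $|E_\pm|\lesssim\delta+L^2+\bar\epsilon^2$. Hence $\mathcal R=o(1)$ and $y_\pm^2\lesssim\epsilon^2A^2+\delta+L^2$. Also $\int_0^ts_\pm\le\int_0^tm_\pm$ by (2.2). Substituting these bounds in (2.3) gives

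$$
\int_0^t\mathcal R\,dt'\lesssim\int_0^t\big[n(\delta+\epsilon^2A^2)+l^2/n\big]dt'.\tag{4.2}
$$

Put $x_*=a_c+(a_+-a_-)/2$ and $v=n\dot x_*$. Then $a_+=x_*+l/n$ and $x_0-a_-=x_*-l/n$. Write $Z(x_*+y/n)=Z_1\cos y+Z_2\sin y$. For independent standard Brownian motions $B_1,B_2$,

$$
dZ_1=(-Z_1+vZ_2)\,dt+\sqrt2\,dB_1,\qquad dZ_2=(-Z_2-vZ_1)\,dt+\sqrt2\,dB_2 .
$$

Use $Z(x+x_0)=-Z(x)$ at the left edge. The sum and difference of the equations (4.1) become

$$
\begin{aligned}
v&=\beta(Z_1\cos v+Z_2\sin v)\cos(l+\dot l)+O(\mathcal R),\\
\dot l&=\beta(Z_2\cos v-Z_1\sin v)\sin(l+\dot l)+O(\mathcal R).
\end{aligned}
$$

First these give $|v|\lesssim\beta A+\mathcal R$ and $|\dot l|\lesssim\beta A|l|+\mathcal R$. Substituting back gives
$$v=\beta Z_1\cos l+O(\beta^2A^2+\mathcal R),\qquad \dot l=\beta Z_2\sin l+O(\beta^2A^2|l|+\mathcal R).$$
A second substitution gives

$$
\dot l=\big[\beta Z_2+\beta^2(Z_2^2-Z_1^2)\cos l\big]\sin l+O(\beta^3A^3|l|+\mathcal R).\tag{4.3}
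$$

*Removing the fast terms.* Define

$$
\Psi=\beta Z_2+\beta^2\big(\tfrac12Z_2^2-Z_1^2\big)\cos l,\qquad Y=e^{\Psi}\tan(l/2).
$$

Then $Y(0)=0$ and $|Y|\asymp|l|$. By Itô's formula, $\Psi$ has quadratic variation rate $2\beta^2(1+O(\beta A))$ and drift
$$-\beta Z_2-\beta^2(Z_2^2-Z_1^2+1)\cos l+O(\beta^3A^3+\mathcal R).$$
Combine this with (4.3) and the identity $\sin l\,\frac{d}{dl}\tan(l/2)=\tan(l/2)$. The process $Y$ has quadratic variation rate $2\beta^2Y^2(1+O(\beta A))$ and drift
$$\beta^2(1-\cos l)Y+O(\beta^3A^3|Y|+\mathcal R).$$

*A Lyapunov function.* Since $d\langle Y\rangle\lesssim Y^2dt$, the occupation formula shows that $Y$ has no local time at zero. By the Itô–Tanaka formula, the drift of $|Y|-Y^2$ is at most

$$
-\beta^2Y^2+K\big(\beta^2|Y|^3+\beta^3A^3|Y|+\mathcal R\big).
$$

Fix $Y_*\le1/4$ with $KY_*\le1/4$. Let $\tau_1$ be the minimum of $\tau$ and the first time $|Y|=Y_*$. By continuity, $|l|<1$ up to $\tau_1$. Using $K\beta^3A^3|Y|\le\beta^2Y^2/4+K^2\beta^4A^6$ and (4.2), we obtain

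$$
\mathbb E\big[(|Y|-Y^2)(t\wedge\tau_1)\big]\le\mathbb E\int_0^{t\wedge\tau_1}\Big[\Big(\frac Kn-\frac{\beta^2}2\Big)Y^2+K\beta^4A^6+Kn(\delta+\epsilon^2A^2)\Big]dt'.\tag{4.4}
$$

Now fix $K_0$ with $K_0^3\ge32K$. The first term of the integrand is handled in two cases.

- If $\delta^{1/2}\le\epsilon^{2/3}$, then $n\beta^2=n^3\epsilon^2/2\ge K_0^3/16$, so the term is nonpositive.
- If $\delta^{1/2}>\epsilon^{2/3}$, then $1/n\le nr^2\le4n\delta$, so the term is $O(n\delta)$.

In both cases $\beta^4\le27K_0^3n\epsilon^2$, because $\epsilon^2\le r^3$. So the right side of (4.4) is $O(n(\delta+\epsilon^2)t)=O(t/T_*)$. Therefore
$$\mathbb P\big(|Y(t\wedge\tau_1)|=Y_*\big)\lesssim t/T_* .$$

Up to $\tau_1$ we have $|L|\le2/n<\epsilon^{1/3}$. By (3.9), the event $\tau_1=\tau\le n_*$ has probability $o(1)$. The active set is nonempty up to $\tau_1$, so
$$\mathbb P(T<cT_*)\le Kc+o(1)\qquad(0<c\le1).$$
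Taking $c$ small proves the theorem. ∎

## 5. Discussion

We have bounded the lifetime of a ghost uniformly over admissible noise, and shown that the bound is attained on the line and on commensurate rings. The extremal noise is invisible to the amplitude equation of [7]. That equation depends on the correlations only through $C(0)+C(2a_c)$, which is zero in our example. The effect comes from the variation of this quantity with the width of the bump, which matters when the wavelength shrinks with the bottleneck.

Theorem 1 also bears on the bifurcation shift anticipated in [7]. Noise spreads each edge, and the spread raises the effective threshold at the other edge. This is the source of the term $\epsilon^2$ in the denominator of $T_*$, and it limits the exponent to $2/3$. Even at $\delta=0$ the lifetime is $O(\epsilon^{-4/3})$ in probability. So admissible noise cannot give the ghost an exponentially long median lifetime at or just beyond $\theta_c$.

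Several earlier results are related. In the scalar saddle-node normal form with additive noise, the passage time has order $\min(\delta^{-1/2},\epsilon^{-2/3})$ [13, 17], so the exponent $1/2$ is never exceeded. Noise on a second variable can shift a fold or alter the passage through it [2, 15], and demographic noise can lengthen ghost transients [16].

The idea of synchronizing waves by common noise comes from Kilpatrick's study of bumps in separate layers [6]. Kuehn and van Winden [11] proved such synchronization for stable pulses. In section 4 it acts on the two edges of one bump, where no stable bump exists. Invariant densities and correctors for tracers in compressible Gaussian flows were recently constructed in [14]. Our velocity is a nonlinear functional of the noise, and section 3 requires bounds that are uniform in its spectrum.

Some questions remain. Theorem 2 gives the same lower bound for the mean of $T$, but Theorem 1 controls only its quantiles. We have not determined the optimal exponent on rings that fail the hypothesis of Theorem 2. Smooth firing rates are not covered. Neither are kernels with a corner at the origin, such as the wizard hat, for which the self-interaction of an edge has the same order as its spread.

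## References

[1] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern., 27 (1977), pp. 77–87.

[2] B. Bergeot, N. Berglund, and I. Zogheib, *The dynamic saddle-node bifurcation with noise on the slow variable*, arXiv:2512.10460.

[3] P. C. Bressloff, *Spatiotemporal dynamics of continuum neural fields*, J. Phys. A, 45 (2012), 033001.

[4] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math., 97 (1975), pp. 1061–1083.

[5] A. Hutt, A. Longtin, and L. Schimansky-Geier, *Additive noise-induced Turing transitions in spatial systems with application to neural fields and the Swift–Hohenberg equation*, Physica D, 237 (2008), pp. 755–773.

[6] Z. P. Kilpatrick, *Stochastic synchronization of neural activity waves*, Phys. Rev. E, 91 (2015), 040701.

[7] Z. P. Kilpatrick, *Ghosts of bump attractors in stochastic neural fields: Bottlenecks and extinction*, Discrete Contin. Dyn. Syst. Ser. B, 21 (2016), pp. 2211–2231; arXiv:1505.06257.

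[8] Z. P. Kilpatrick and B. Ermentrout, *Wandering bumps in stochastic neural fields*, SIAM J. Appl. Dyn. Syst., 12 (2013), pp. 61–94.

[9] T. Komorowski, C. Landim, and S. Olla, *Fluctuations in Markov Processes*, Springer, 2012.

[10] N. Krishnan, D. B. Poll, and Z. P. Kilpatrick, *Synaptic efficacy shapes resource limitations in working memory*, arXiv:1710.11612.

[11] C. Kuehn and J. van Winden, *Synchronization by noise for traveling pulses*, arXiv:2501.13565.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[13] B. Lindner, A. Longtin, and A. Bulsara, *Analytic expressions for rate and CV of a type I neuron driven by white Gaussian noise*, Neural Comput., 15 (2003), pp. 1761–1788.

[14] *Motions in a compressible random environment*, Parts I and II, arXiv:2612.37118 and arXiv:2612.38807.

[15] M. Parker, A. Kamenev, and B. Meerson, *Noise-induced stabilization in population dynamics*, Phys. Rev. Lett., 107 (2011), 180603.

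[16] J. Sardanyés, C. Raich, and T. Alarcón, *Noise-induced stabilization of saddle-node ghosts*, New J. Phys., 22 (2020), 093064.

[17] D. Sigeti and W. Horsthemke, *Pseudo-regular oscillations induced by external noise*, J. Stat. Phys., 54 (1989), pp. 1217–1222.
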